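# DETECTION EXPONENTS FOR SERIAL CORRELATION IN PARTIALLY OBSERVED FUNCTIONAL DATA WITH ABSOLUTELY SUMMABLE COVARIANCE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

A stationary sequence of $n$ curves is observed at $m$ uniformly distributed points per curve. As in Sancetta (2015), the covariance function has absolutely summable coefficients in an expansion with polynomially many terms. Under moment and mixing conditions, the smallest autocovariance that can be uniformly distinguished from independence is found, up to logarithmic factors. Its squared Hilbert–Schmidt norm is $(nm^2)^{-13/30}+(nm)^{-1/2}+n^{-1}$ when $m\ge2$, and $n^{-2/5}$ when $m=1$. The lower bound applies to every test. It is proved for the trigonometric basis with at least $n^9$ frequencies, using non-Gaussian curves. The upper bound holds for any continuous orthonormal basis, and is attained by an exhaustive search whose level is controlled in finite samples. Hence, for fixed $m\ge2$, detecting serial correlation is polynomially harder than estimating the entire covariance function.

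## 1. INTRODUCTION

The subject of this paper is the power that a test of independence can have when functional data are only partially observed. Sancetta (2015) estimates a covariance function with absolutely summable coefficients at the rate $(\ln n/n)^{1/2}$ in squared Hilbert–Schmidt norm. He then uses the estimator to construct a Box–Pierce test, and derives its null distribution when the number $m$ of points per curve diverges. How far such a test can be improved is the question addressed here. Under the conditions of Section 1.1.1, there are three contributions: (1) a lower bound, for a large trigonometric basis, on the serial correlation that any test can detect; (2) a test that is valid for every $m\geq1$ and attains this bound up to logarithms; (3) a trace inequality for positive semidefinite matrices, which accounts for the exponent $13/30$ in the answer.

To see the difficulty, think of a volatility smile quoted at three strikes a day. Its factor scores cannot be recovered. Still, products of quotes from the same day are unbiased for the covariance function, and products from consecutive days are unbiased for the autocovariance. One might expect the same accuracy for both. However, absolute summability does not pass from the first to the second. Many weak factors can remain invisible within each day while being strongly correlated with yesterday's curve. Summability and positive definiteness limit how many such factors there can be, and the problem is to find this limit.

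Tests of independence or white noise for fully observed curves include those of Gabrys and Kokoszka (2007), Horváth, Hušková, and Rice (2013), and Bagchi, Characiejus, and Dette (2018). Chang, Jiang, Qiao, and Yang (2026) allow high dimensional and discretely observed curves. For sparse data, rates have mostly been studied for estimation under smoothness conditions (e.g., Cai and Yuan, 2010; Rubín and Panaretos, 2020; Terada and Yara, 2026; Yan and Yao, 2026). The closest minimax testing results concern vectors: Ramdas, Isenberg, Singh, and Wasserman (2016) treat an unstructured cross-covariance, and Berthet and Rigollet (2013) a sparse principal component. The alternatives constructed here have to defeat both kinds of test at once. I am not aware of an earlier detection boundary for the present model.

The model is stated next. Section 2 describes the test, and Section 3 states the results. Proofs are in Section 4.

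### 1.1. The Model and Background Material

Let $(X_r)_{r\in\mathbb Z}$ be continuous random functions on $\mathcal T=[0,1]^K$. The data are $(S_{rk},X_r(S_{rk}))$ for $1\le r\le n$ and $1\le k\le m$, where $m$ may depend on $n$. Write
$$C_q(t,t')=\mathbb EX_0(t)X_q(t'),\qquad \nu=nm^2,\qquad L=\ln n .$$
The symbol $|\cdot|_2$ denotes the $L_2$, Euclidean, or Hilbert–Schmidt norm, with inner product $\langle\cdot,\cdot\rangle$. The sum of absolute entries is $|\cdot|_1$, the operator norm is $|\cdot|_{op}$, and $\|Y\|_\gamma=(\mathbb E|Y|^\gamma)^{1/\gamma}$. The submatrix of $A$ with rows $R$ and columns $J$ is $A_{RJ}$, and $\preceq$ is the positive semidefinite order.

*1.1.1. The Conditions.* Fix $\alpha>2$, positive constants $a,M,p$, and a number of lags $Q$. Constants implicit in $\lesssim$ may depend on these, but not on $n$ or $m$.

**Condition 1.** *The sequence $(X_r)$ is strictly stationary with mean zero. Its beta mixing coefficients satisfy $\sum_{k\ge1}\beta(k)^{1-2/\alpha}\le M$. Moreover, $\sup_t\|X_0(t)\|_{2\alpha}\le M$ and, for all $v\in L_2(\mathcal T)$,*
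$$\|\langle X_0,v\rangle\|_{2\alpha}^2\le M^2\left(\mathbb E\langle X_0,v\rangle^2+|v|_2^2/m\right).\tag{1}$$

**Condition 2.** *For a known vector $e=(e_1,\dots,e_d)^\top$ of continuous orthonormal functions, with $d\le n^p$, one has $C_0(t,t')=e(t)^\top Fe(t')$ and $|F|_1\le a$.*

**Condition 3.** *The $S_{rk}$ are i.i.d. uniform on $\mathcal T$ and independent of the curves.*

Let $\mathcal H_0$ be the set of laws that satisfy Conditions 1–3 and have i.i.d. curves. Let $\mathcal H_1(\epsilon)$ be the set of laws that satisfy Conditions 1–3 and $\sum_{q=1}^Q|C_q|_2^2\ge\epsilon$.

*1.1.2. Discussion of the Conditions.* When $m$ is bounded, (1) follows from the pointwise moment bound after enlarging $M$. For growing $m$, it is a relaxed form of the usual equivalence of moments. The summability of the mixing coefficients, the uniform design, and (1) are more restrictive than the conditions printed in Sancetta (2015). This only strengthens the lower bound.

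Condition 2 describes the sieve over which Sancetta's estimator is computed. His ordering condition concerns all sufficiently large indices, so finite expansions satisfy it. No ordering of the first $d$ coefficients is assumed.

Under Condition 2, the curves lie almost surely in the span of $e$. Thus $C_q(t,t')=e(t)^\top\Gamma e(t')$ for a matrix $\Gamma=\Gamma_q$ with $|\Gamma|_2=|C_q|_2$. There is no uniform bound on $|\Gamma|_1$.

**Example 1.** Let $\xi_r$ be i.i.d. standard normal vectors in $\mathbb R^d$, and let $O$ be orthogonal with entries $\pm d^{-1/2}$. For $X_r=(2d)^{-1/2}(\xi_r+O\xi_{r-1})^\top e$, one has $|F|_1=1$ but $|\Gamma_1|_1=\sqrt d/2$.

It also matters that the conditions do not impose Gaussianity.

**Example 2.** For a Gaussian sequence, $Cov(X_1(S_{11})^2,X_2(S_{21})^2)=2|C_1|_2^2$. The autocorrelation of squares, as in McLeod and Li (1983), then measures $|C_1|_2^2$ directly. The construction in Section 4.3 removes this source of information.

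## 2. TESTING

Define the sampled coefficients and, for $m\ge2$, the within-curve products
$$\zeta_r=\frac1m\sum_kX_r(S_{rk})e(S_{rk}),\qquad \hat F_r=\frac1{m(m-1)}\sum_{k\ne l}X_r(S_{rk})X_r(S_{rl})e(S_{rk})e(S_{rl})^\top .$$
Then $\mathbb E\zeta_r\zeta_{r+q}^\top=\Gamma_q$ for $q\geq1$, and $\mathbb E\hat F_r=F$.

Cut the sample into consecutive *records* of $Q+1$ periods, each indexed by its first period $r$. Form eight consecutive groups of $n_0=\lfloor n/(8Q+8)\rfloor$ records. The odd numbered groups are called subsamples 1–4. A nonzero vector in $\{-1,0,1\}^d$ is called *flat*, and its *size* $s$ is the number of its nonzero entries. Set
$$\bar s=\lfloor n/L^2\rfloor,\qquad \tau=L/\sqrt\nu,\qquad B_s=\lceil40s\ln(2dn)\rceil .$$
Blocks of records below are consecutive and of equal, maximal length. If $n$ is too small for the construction, the test accepts.

*Step 1: screening, for $m\ge2$.* Let $v$ be flat of size $s\le\bar s$, and let $s'$ be the least power of two with $s'\ge s$. Split subsample 1 into $2B_{s'}$ blocks. Let $\hat f(v)$ be the median, over the odd numbered blocks, of the block averages of $v^\top\hat F_rv$.

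Let $\rho_*$ be the largest power of two not exceeding $\min\{\tau^{-2/3},\bar s\}$. For each $\rho\in\{1,2,4,\dots,\rho_*\}\cup\{\infty\}$, choose a maximal collection of disjointly supported flat vectors, of sizes $s\le\bar s$, that satisfy
$$\hat f(v)>s/\rho+\tau s^{3/2}.$$
Let $I_\rho$ be the union of their supports. Put $I=I_\infty$ and, for finite $\rho$, put $J_\rho=I_\rho\setminus\bigcup_{\rho'<\rho}I_{\rho'}$.

*Step 2: candidates.* A candidate consists of a lag $q\le Q$, a linear map $P$ on $d\times d$ matrices, and a number of blocks $B$. For $m\ge2$, use the following at every lag:

- $PA=A_{II}$, with $B=B_1$;
- $PA=(A^\top v)_{J_\rho}$ and $PA=(Av)_{J_\rho}$, with $B=B_s$, for each finite $\rho$ and each flat $v$ of size $s\le\bar s$.

For $m=1$, use $PA=A_{RR}$ with $B=B_s$, for all sets $R$ of cardinality $s=\min\{d,\lceil n^{2/5}\rceil\}$.

*Step 3: signs.* Let $\bar\Gamma$ be the average of $\zeta_r\zeta_{r+q}^\top$ over subsample 2. Match each record $r$ of subsample 3 with the record $r'$ in the same position in subsample 4. Split subsample 3 into $B$ blocks, and let $\Delta_j$ be the average of $(\zeta_r-\zeta_{r'})\zeta_{r+q}^\top$ over block $j$. The candidate rejects if
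$$\langle P\bar\Gamma,P\Delta_j\rangle>0\quad\text{for at least }3B/4\text{ values of }j .$$
The test $\phi_n$ equals one if some candidate rejects, and zero otherwise.

The test does not use $a$, $M$, or $\alpha$. It is an exhaustive search, and no claim of computational efficiency is made.

## 3. THE DETECTION BOUNDARY

Define
$$\epsilon_{n,1}=n^{-2/5},\qquad \epsilon_{n,m}=(nm^2)^{-13/30}+(nm)^{-1/2}+n^{-1}\quad(m\ge2).$$

**THEOREM 1.** *Suppose that $p>9$, that $M$ exceeds a constant depending only on $\alpha$, and that the basis contains $1$, $\sqrt2\cos(2\pi jt^{(1)})$, and $\sqrt2\sin(2\pi jt^{(1)})$ for $1\le j\le n^9$. Here $t^{(1)}$ is the first coordinate of $t$. For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, all $m\ge2$, and every test $\phi$,*
$$\sup_{\mathcal H_0}\mathbb E\phi+\sup_{\mathcal H_1(c\epsilon_{n,m})}\mathbb E(1-\phi)\ge1-\delta .$$
*For $m=1$, the same holds with $c\epsilon_{n,1}/(\ln n)^2$ in place of $c\epsilon_{n,m}$.*

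**THEOREM 2.** *Under Condition 3, $\mathbb E\phi_n\le1/n$ for every i.i.d. sequence of curves. Moreover, for any basis as in Condition 2 and uniformly in $m\ge1$,*
$$\sup_{\mathcal H_1((\ln n)^4\epsilon_{n,m})}\mathbb E(1-\phi_n)\to0 .$$

Up to logarithms, the setting of Theorem 1 therefore has four regimes.

| Points per curve | Boundary for the squared norm |
|---|---|
| $m=1$ | $n^{-2/5}$ |
| $2\le m\le n^{2/11}$ | $(nm^2)^{-13/30}$ |
| $n^{2/11}\le m\le n$ | $(nm)^{-1/2}$ |
| $m\ge n$ | $n^{-1}$ |

A second point per curve changes the exponent because it makes Step 1 possible. Neither the logarithmic factors nor the number $n^9$ of frequencies has been optimized. The proof of Theorem 2 uses only the leading $d\times d$ coefficient matrices. It therefore also covers infinite absolutely summable expansions, with $C_q$ replaced by its projection on the first $d$ basis functions.

The following inequality controls the part of the covariance that escapes screening.

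**LEMMA 1.** *Let $A\succeq0$ satisfy $v^\top Av\le\kappa|v|_1|v|_2$ for all $v$. Then each column $u$ of $A$ satisfies $|u|_2^3\le\kappa^2|u|_1$, and*
$$\operatorname{tr}A^{5/2}\le\kappa^{3/2}|A|_1 .$$

Informally, the exponent arises as follows. Screening leaves a matrix with $\kappa\approx\nu^{-1/2}$. By Lemma 1, it can hide $\rho$ factors of variance $\mu$ only if $\rho\mu^{5/2}\lesssim\nu^{-3/4}$. If these factors repeat $\rho$ factors of variance $1/\rho$ from the previous period, then $|C_1|_2^2\approx\mu$. The previous period helps to expose them until $\rho$ reaches $\nu^{1/3}$. At that value, $\mu\approx\nu^{-13/30}$.

### 3.1. Application: Limits to the Box–Pierce Test

Theorem 2 shows that $m\to\infty$, distinct eigenvalues, and consistent scores are all unnecessary for testing independence. Theorem 1 limits any refinement of the Box–Pierce test, whatever the number of scores and however they are estimated. In particular, an accurate covariance estimator does not deliver comparable power.

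**COROLLARY 1.** *In the setting of Theorem 1, fix $m\ge2$. Some estimator satisfies $|\hat C-C_0|_2^2=O_p((\ln n/n)^{1/2})$ uniformly under Conditions 1–3. Yet, for some $c>0$, no test has both error probabilities tending to zero uniformly over $\mathcal H_0$ and $\mathcal H_1(cn^{-13/30})$.*

The estimation rate here is that of Sancetta (2015, Thm. 1).

## 4. PROOFS

Throughout, $n$ is large, except in the bound on the level. Berbee's (1979) lemma is used in the following form. If random elements $Y,Y'$ of Polish spaces have beta coefficient $\beta$, there is a copy $Y^*$ of $Y'$, independent of $Y$, with $\Pr(Y^*\ne Y')\le\beta$. For centered random vectors, Hölder's inequality then gives
$$|\mathbb E\langle Y,Y'\rangle|=|\mathbb E\langle Y,Y'-Y^*\rangle|\le2\beta^{1-2/\alpha}\,\big\||Y|_2\big\|_\alpha\big\||Y'|_2\big\|_\alpha .\tag{2}$$

### 4.1. Matrix Inequalities

**Proof of Lemma 1.** The columns of $A$ serve as test vectors. A related device appears in the small set expansion argument of Arora, Barak, and Steurer (2015).

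Let $u$ be column $i$, and put $a_\gamma=(A^\gamma)_{ii}$, so that $a_2=|u|_2^2$. Applying the hypothesis to the $i$th unit vector and to $u$ gives $a_1\le\kappa$ and $a_3\le\kappa|u|_1a_2^{1/2}$. By the Cauchy–Schwarz inequality, $a_2^2\le a_1a_3$. Hence $a_2^{3/2}\le\kappa^2|u|_1$. Similarly,
$$a_{5/2}^2\le a_2a_3\le\kappa|u|_1a_2^{3/2}\le\kappa^3|u|_1^2 .$$
Take square roots and sum over $i$. ∎

**LEMMA 2.** *Let $A\succeq0$ have dimension at most $d$.*

*(i) If $v^\top Av\le g_1s^{3/2}+g_2s^2$ for all flat $v$, where $s$ is the size of $v$, then $v^\top Av\le72g_1|v|_1|v|_2+2g_2|v|_1^2$ for all $v$.*

*(ii) If $v^\top Av\le gs$ for all flat $v$, then $|A|_{op}\le g(1+\ln d)$.*

**Proof.** Write $v=\int_0^\infty v^x\,dx$, where $v^x_i=\operatorname{sgn}(v_i)1\{|v_i|>x\}$. Then $|A^{1/2}v|_2\le\int|A^{1/2}v^x|_2\,dx$. The size $s(x)$ of $v^x$ is at most $\min\{|v|_1/x,|v|_2^2/x^2\}$. Splitting the integral at $x=|v|_2^2/|v|_1$ gives $\int s^{3/4}\le6(|v|_1|v|_2)^{1/2}$. Also $\int s=|v|_1$, and (i) follows.

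For (ii), let $v_{(j)}$ be the $j$th largest absolute entry. Then
$$\int s^{1/2}=\sum_jv_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le|v|_2(1+\ln d)^{1/2}.\qquad∎$$

The joint covariance matrix of the coefficients of $X_0$ and $X_q$ is positive semidefinite. Thus $\Gamma_{RJ}=F_{RR}^{1/2}HF_{JJ}^{1/2}$ for some $H$ with $|H|_{op}\le1$. Using $\operatorname{tr}F\le a$ and Hölder's inequality for Schatten norms,
$$\Gamma_{RJ}\Gamma_{RJ}^\top\preceq|F_{JJ}|_{op}F_{RR},\qquad|\Gamma_{RJ}|_2^2\le a\min\{|F_{RR}|_{op},|F_{JJ}|_{op}\},\tag{3}$$
$$|\Gamma_{RJ}|_2^2\le(\operatorname{tr}F_{RR}^{5/2})^{2/5}(\operatorname{tr}F_{JJ}^{5/3})^{3/5}.\tag{4}$$
Put $w_i=\sum_j|F_{ij}|$. Then $\sum_iw_i\le a$ and $|F_{RR}|_{op}\le\max_{i\in R}w_i$.

### 4.2. Proof of Theorem 2

*Level.* Suppose the curves are i.i.d., and condition on subsamples 1 and 2. For each candidate, the $\Delta_j$ are independent. They are also symmetrically distributed, as is seen by exchanging $\zeta_r$ and $\zeta_{r'}$. By Hoeffding's inequality, a candidate with $B_s$ blocks rejects with probability at most $e^{-B_s/8}\le(2dn)^{-5s}$. There are at most $3Qn(2d)^s$ such candidates. The test can reject only if $n\ge8(Q+1)$, so its level is at most $3Qn\sum_{s\ge1}n^{-5s}\le1/n$.

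*Variances.* Now assume Conditions 1–3. The joint law of the four subsamples is within $3\beta(n_0)$ of the product of their laws in total variation. Since $\beta(k)\le M/k$, they may be taken to be independent. Let $\Sigma=F+\mathrm{Id}/m$.

**LEMMA 3.** *Let $\bar A$ be the average, over $\ell$ consecutive records, of $\hat F_r$, of $\zeta_r\zeta_{r+q}^\top$, or of $(\zeta_r-\zeta_{r'})\zeta_{r+q}^\top$. Then*
$$\ell\,Var(u^\top\bar Av)\lesssim(u^\top\Sigma u)(v^\top\Sigma v).\tag{5}$$
*For any fixed set $R$, the covariance operator $\mathcal K$ of $\sqrt\ell\,\bar A_{RR}$ satisfies*
$$|\mathcal K|_{op}\lesssim1,\qquad|\mathcal K|_2\lesssim1+|R|/m^2.\tag{6}$$

**Proof.** The two parts of the third statistic can be treated separately. Each summand then involves two curves $X,X'$, which may coincide. Write $X(S_k)e(S_k)=x+y_k$ with $x=\int Xe$, and similarly for $X'$. Given the curves, residuals attached to different observation points are independent and centered. The summand equals
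$$xx'^\top+\bar yx'^\top+x\bar y'^\top+\operatorname{ave}_{k,l}\,y_ky_l'^\top,$$
where $k\ne l$ in the case of $\hat F_r$.

Since $|x|_2\le|X|_2$, (2) shows that the first term contributes a covariance operator $\mathcal K_0$ with bounded trace. By (1) and (2), this term also satisfies (5).

Each remaining term is uncorrelated across records. For a fixed matrix $H$, the Cauchy–Schwarz inequality and (1) give
$$\mathbb E(\bar y^\top Hx')^2\le\frac1m\int\mathbb E\big[X(t)^2(e(t)^\top Hx')^2\big]dt\le\frac{M^4}m\operatorname{tr}(H\Sigma H^\top).$$
The third term is analogous. The fourth is conditionally degenerate, so the variance of its inner product with $H$ is at most
$$\frac4{m^2}\iint\mathbb E[X(t)^2X'(t')^2]\,(e(t)^\top He(t'))^2\,dt\,dt'\le\frac{4M^4}{m^2}|H|_2^2 .$$
All three bounds are $\lesssim\operatorname{tr}(H^\top\Sigma H\Sigma)$, which proves (5). They also show that $\mathcal K$ is dominated by a constant multiple of $\mathcal K_0+\Sigma_{RR}\otimes\Sigma_{RR}$. Finally, $|\Sigma|_{op}\le a+1$ and $|\Sigma_{RR}|_2^2\le2a^2+2|R|/m^2$, which gives (6). ∎

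*Screening.* The next result is a median of means bound (e.g., Lugosi and Mendelson, 2019).

**LEMMA 4.** *Let $m\geq2$. On an event $\Omega$, determined by subsample 1 and of probability $1-O(1/L)$, every flat $v$ of size $s\le\bar s$ satisfies*
$$|\hat f(v)-v^\top Fv|\lesssim\sqrt{sL/n}\,(v^\top Fv+s/m).\tag{7}$$

**Proof.** For a given power of two $s'$, the block length $\ell$ is at least a constant multiple of $n/(s'L)$. Repeated use of Berbee's lemma replaces the odd blocks by independent copies, each differing from the original with probability at most $\beta(\ell)$. By Markov's inequality, more than one eighth of them differ with probability at most $8M/\ell$. The sum of these probabilities over powers of two $s'\le2\bar s$ is $O(1/L)$.

By (5) and Chebyshev's inequality, each block average violates (7), with a suitable constant, with probability at most $1/8$. At least three eighths of the independent copies do so with probability at most $e^{-B_{s'}/8}$. Outside these events, fewer than half of the original blocks violate (7). A union bound over $s$, and over the at most $(2d)^s$ vectors of size $s$, completes the proof. ∎

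For large $n$, the error in (7) is at most $\frac12v^\top Fv+\frac12\tau s^{3/2}$. On $\Omega$, a vector selected for $I_\rho$ therefore has $v^\top Fv\ge s(1/\rho+\tau)/3$. The supports are disjoint, so these quadratic forms sum to at most $a$. Hence
$$|I|\le3a/\tau,\qquad|J_\rho|\le3a\rho.\tag{8}$$
By maximality, a flat vector of size $s\le\bar s$ supported outside $I_\rho$ satisfies
$$v^\top Fv\le2s/\rho+3\tau s^{3/2}.\tag{9}$$
For finite $\rho$ and $s\le\rho$, the right side is at most $5s/\rho$. For $s>\rho$, one always has $v^\top Fv\le a\le as/\rho$.

Let $J_*$ be the complement of $\bigcup_{\rho\le\rho_*}J_\rho$. It is disjoint from $I_{\rho_*}$, and $J_\rho$ is disjoint from $I_{\rho/2}$ when $\rho\geq2$. Lemma 2(ii), together with $|F|_{op}\le a$ for $\rho=1$, gives
$$|F_{J_\rho J_\rho}|_{op}\lesssim L/\rho,\qquad|F_{J_*J_*}|_{op}\lesssim L/\rho_* .\tag{10}$$

*Power of one candidate.* Condition on subsample 1, and assume that $\Omega$ holds if $m\ge2$. Fix $\pi_0\in(0,1)$, and suppose that the conditional probability of acceptance is at least $\pi_0$. Constants may now depend on $\pi_0$. It suffices to deduce that, at every lag,
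$$|\Gamma|_2^2\lesssim L^{18/5}\epsilon_{n,m}.\tag{11}$$
Indeed, (11) is incompatible with $\mathcal H_1(L^4\epsilon_{n,m})$ for large $n$, and $\pi_0$ is arbitrary.

Take a candidate with block length $\ell\gtrsim n/B$, and put $z=P\Gamma$. Suppose that the covariance operators of $\sqrt{n_0}P\bar\Gamma$ and $\sqrt\ell P\Delta_j$ have operator norms at most $\sigma$ and Hilbert–Schmidt norms at most $\sigma'$. The vectors $P\bar\Gamma$ and $P\Delta_j$ are independent with common mean $z$. Their inner product has mean $|z|_2^2$ and variance at most
$$\sigma|z|_2^2(1/n_0+1/\ell)+\sigma'^2/(n_0\ell).$$
Acceptance requires more than a quarter of these inner products to be nonpositive. If $z\neq0$, the inequalities of Markov and Chebyshev give
$$\pi_0\lesssim\frac{\sigma B}{n|z|_2^2}+\frac{\sigma'^2B}{n^2|z|_2^4}.$$
Thus every candidate satisfies
$$|P\Gamma|_2^2\lesssim(\sigma B+\sigma'\sqrt B)/n.\tag{12}$$

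*The case $m=1$.* Let $R$ index the $s$ largest $w_i$, with $s$ as in Step 2. Outside $R$, one has $w_i\le an^{-2/5}$. By (3), (6), and (12),
$$|\Gamma|_2^2\le|\Gamma_{RR}|_2^2+2a^2n^{-2/5}\lesssim Ls^{3/2}/n+n^{-2/5}\lesssim Ln^{-2/5}.$$

*The case $m\ge2$.* By (6), (8), and (12),
$$|\Gamma_{II}|_2^2\lesssim L(n^{-1}+\nu^{-1/2}).$$
It remains to bound the rows outside $I$. The columns outside $I$ are handled by transposition.

By (3), rows with $w_i\le2a/\bar s$ contribute at most $2a^2/\bar s\lesssim L^2/n$. Partition the other rows outside $I$ into $O(L)$ sets
$$R=\{i\notin I:w/2<w_i\le w\},\qquad w=2^ja/\bar s,\quad j\ge2 .$$
Each has $|R|\le2a/w\le\bar s$. Fix one, and write $A=F_{RR}$. By (9) with $\rho=\infty$ and Lemma 2(i), Lemma 1 applies to $A$ with $\kappa\lesssim\tau$.

Consider first the columns $J_*$. If $\bar s\le\tau^{-2/3}$, then (3) and (10) give $|\Gamma_{RJ_*}|_2^2\lesssim L^3/n$. Otherwise $\rho_*\geq\tau^{-2/3}/2$. Since $\operatorname{tr}F_{JJ}^{5/3}\le a|F_{JJ}|_{op}^{2/3}$, Lemma 1 and (4) give
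$$|\Gamma_{RJ_*}|_2^2\lesssim\tau^{3/5}(L\tau^{2/3})^{2/5}=L^{19/15}\nu^{-13/30}.$$

Now take $J=J_\rho$, and put $G=\Gamma_{RJ}\Gamma_{RJ}^\top$ and $E=\operatorname{tr}G$. Assume $E>0$. If $v$ is flat and supported in $R$, then $v^\top\Sigma v\le4s/m$, by (9) and $\tau\sqrt{\bar s}\le1/m$. By (5), (8), and (10), the corresponding candidate has
$$\sigma\lesssim\frac sm\Big(\frac L\rho+\frac1m\Big),\qquad\sigma'\lesssim\sigma\sqrt\rho .$$
Set $\theta=L^2\{(\rho nm)^{-1}+\nu^{-1}\}$. Then (12) gives $v^\top Gv\lesssim\theta(\sqrt\rho\,s^{3/2}+s^2)$. By Lemma 2(i), for all $v\in\mathbb R^R$,
$$v^\top Gv\lesssim\theta\big(\sqrt\rho\,|v|_1|v|_2+|v|_1^2\big).\tag{13}$$
Sum (13) first over the unit coordinate vectors, and then over the columns $u$ of $A$. The latter satisfy $|u|_1\le w$ and, by Lemma 1, $|u|_2\lesssim\tau^{2/3}w^{1/3}$. The results are
$$E\lesssim\theta\sqrt\rho/w,\qquad\operatorname{tr}(AGA)\lesssim\theta\sqrt\rho\,\tau^{2/3}w^{1/3}+\theta w.\tag{14}$$

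On the other hand, (3) and (10) give $G\preceq\lambda A$ with $\lambda\lesssim L/\rho$. Also, $G$ has at most $3a\rho$ nonzero eigenvalues $g_j$, with unit eigenvectors $v_j$. Therefore
$$\operatorname{tr}(AGA)=\sum_jg_j|Av_j|_2^2\ge\sum_jg_j(v_j^\top Av_j)^2\ge\lambda^{-2}\sum_jg_j^3\gtrsim E^3/L^2 .$$
Substitute $w\lesssim\theta\sqrt\rho/E$ in the second inequality of (14). Solving for $E$ gives
$$E\lesssim L^{3/5}(\theta\rho^{1/2})^{2/5}\tau^{1/5}+L^{1/2}(\theta\rho^{1/4})^{1/2}.$$
Since $1\le\rho\le\nu^{1/3}$,
$$\theta\rho^{1/2}\le L^2\{(nm)^{-1}+\nu^{-5/6}\},\qquad\theta\rho^{1/4}\le L^2\{(nm)^{-1}+\nu^{-11/12}\}.$$
Using $\tau^{1/5}=L^{1/5}\nu^{-1/10}$ and $\nu\geq nm$, it follows that
$$E\lesssim L^{8/5}\{(nm)^{-1/2}+\nu^{-13/30}\}.$$
There are $O(L^2)$ pairs $(R,\rho)$. Summing over them proves (11), and hence Theorem 2. ∎

### 4.3. Proof of Theorem 1

Suppose first that $m>n$. Take curves that are constant in $t$, equal to $\min\{\sqrt a,1\}$ times a stationary symmetric Markov chain on $\{-1,1\}$. Compare lag one correlations $0$ and $\delta/\sqrt n$. The conditions hold, and the Kullback–Leibler divergence is at most $\delta^2$. Under the alternative, $|C_1|_2^2\gtrsim\delta^2/n$. Pinsker's inequality proves the claim.

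Henceforth $m\le n$. It is enough to construct a mixture of alternatives whose total variation distance from a null law tends to zero. The second moment method is used for this (e.g., Ingster and Suslina, 2003).

All curves will depend only on $t^{(1)}$. Thus take $K=1$, identify $[0,1]$ with the circle, and order the trigonometric basis by frequency. Write $|C|_{\mathcal L}$ for the sum of the absolute coefficients of a kernel. Using complex exponentials changes this norm by at most an absolute factor. It suffices to obtain $|C_0|_{\mathcal L}\lesssim1$, since all curves can then be multiplied by a small constant.

*Step 1: curves that reveal only signs.* Let $N=n^9$ and
$$W=(2N+1)^{-1/2}\sum_{i\le2N+1}g_ie_i,$$
with independent standard normal $g_i$. This process has variance one, and $|Cov\,W|_{\mathcal L}=1$. Its correlation matrix $\Psi$ at $m$ uniform points satisfies $\mathbb E|\Psi-\mathrm{Id}|_2^2\le m^2/N$. The total variation distance between $N(0,\Psi)$ and $N(0,\mathrm{Id})$ is at most $2|\Psi-\mathrm{Id}|_2$. This follows from Pinsker's inequality if the norm is at most $1/2$, and is trivial otherwise. Hence the values $W(S_k)$ may be replaced by independent standard normal variables at a cost $o(1/n)$.

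**LEMMA 5.** *There is a Markov kernel $Z\mapsto X$, from trigonometric polynomials of degree at most $n^3$ with $\sup|Z|\le1$ to trigonometric polynomials of degree at most $N$, with the following properties.*

*(i) $\mathbb E[X|Z]=Z$. If $Z$ is random and centered, then $|Cov\,X|_{\mathcal L}\lesssim1+|Cov\,Z|_{\mathcal L}$.*

*(ii) $\|X(t)\|_{2\alpha}\lesssim1$ and $\|\langle X-Z,v\rangle\|_{2\alpha}\lesssim n^{-3}|v|_2$.*

*(iii) Uniformly in $Z$, the law of $(S_k,X(S_k))_{k\le m}$ is within $o(1/n)$ in total variation of that of $(S_k,Y_k+g_k)_{k\le m}$. Here, given the points, the $Y_k$ are independent signs with means $Z(S_k)$, and the $g_k$ are further independent standard normal variables.*

**Proof.** Partition the circle into $n^6$ equal arcs, rotated uniformly at random, with centers $t_j$. Let $h$ be the Fejér mean of order $N$ of the indicator of such an arc centered at zero. Then
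$$h\ge0,\qquad\sum_jh(\cdot-t_j)=1,\qquad\int h=n^{-6}.$$
The Fejér kernel has first absolute moment $O(\ln N/N)$, so $h$ is within $O(L/N)$ of the indicator in $L_1$. Given $Z$ and the arcs, draw independent signs $\eta_j$ with means $Z(t_j)$. With an independent $W$, set
$$X=Z+\sum_j(\eta_j-Z(t_j))h(\cdot-t_j)+W .$$

The three terms are uncorrelated, and $\mathbb E[X|Z]=Z$. Put $\psi(u)=1-\mathbb EZ(u)^2$. The middle term has covariance $n^6\int\psi(u)h(t-u)h(t'-u)\,du$. Its complex Fourier coefficients are $n^6\hat h(k)\hat h(l)\hat\psi(k+l)$. Apply the Cauchy–Schwarz inequality for each fixed value of $k+l$. The absolute sum of the coefficients is then at most
$$n^6|h|_2^2\sum_k|\hat\psi(k)|\le\sum_k|\hat\psi(k)|\lesssim1+|Cov\,Z|_{\mathcal L}.$$
This proves (i).

Next, $|X|\le3+|W|$, and the Cauchy–Schwarz inequality gives $\sum_j\langle h(\cdot-t_j),v\rangle^2\le n^{-6}|v|_2^2$. Hoeffding's inequality and the normality of $W$ yield (ii).

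By Bernstein's inequality, $\sup|Z'|\le2\pi n^3$. Thus $X-W$ is within $O(L/n^3)$ in $L_1$ of the step function with values $\eta_j$. Once $W(S_k)$ has been replaced by $g_k$, substituting this step function is a shift of a normal mean. It costs $O(mL/n^3)$ in total variation. Two points fall in the same arc with probability at most $m^2/n^6$. Finally, replacing the means $Z(t_j)$ by $Z(S_k)$ costs $O(m/n^3)$. Each error is $o(1/n)$, which proves (iii). ∎

*Step 2: leaders and followers.* Let $\xi_r$ be i.i.d. standard normal vectors in $\mathbb R^\rho$. Independent fair coins label each period a *leader* or a *follower*. For a leader, set
$$X_r=\rho^{-1/2}\sum_{i\le\rho}\xi_{ri}e_i+W_r ,$$
with independent copies $W_r$ of $W$. For a follower, apply Lemma 5 to $Z=Z_U(\xi_{r-1})$, with fresh randomization. The odd map $Z_U$ is defined below. The resulting sequence is stationary, centered, and 1-dependent. The null law takes $Z=0$, and its curves are i.i.d.

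The parameter $U$ is an $n^3\times\rho$ matrix with orthonormal columns. It vanishes outside a uniformly chosen set of $D\le n$ rows. Put
$$\tilde Z_U(\xi)=\sqrt\mu\sum_i(U\xi)_ie_i .$$
There are three cases.

(a) If $2\le m\le n^{2/11}$, set
$$b=\lceil\nu^{1/15}\rceil,\qquad\rho=b^5,\qquad D=b^6,\qquad\mu=b^{-13/2}/13 .$$
On the chosen rows, let $V$ be block diagonal with $b^4$ blocks. The blocks are independent and uniform among $b^2\times b$ matrices with orthonormal columns. Condition on every row having squared norm at most $4/b$. Before conditioning, a squared row norm is distributed as $\sum_{i\le b}g_i^2/\sum_{i\le b^2}g_i^2$. By chi-squared tail bounds and a union bound over $b^6$ rows, the conditioning event has probability $1-o(1)$.

(b) If $m=1$, set $\rho=D=\lceil n^{2/5}\rceil$ and $\mu=1/(DL^2)$. Let $V$ be the identity on the chosen rows.

In (a) and (b), let $U=VO$, where $O$ is an independent Haar distributed $\rho\times\rho$ orthogonal matrix. Set $Z_U=\tilde Z_U1\{\sup|\tilde Z_U|\le1\}$.

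(c) If $n^{2/11}<m\le n$, set $\rho=1$, $D=\lceil\sqrt{nm}\rceil$, and $\mu=1/(2D)$. Let $U$ equal $D^{-1/2}$ on the chosen rows. Set $Z_U(\xi)=\tilde Z_U(\operatorname{sgn}\xi)$, so that $\sup|Z_U|\le1$.

*Step 3: verification of the conditions.* In all cases $\mu|UU^\top|_1\le1$. In (a), this holds because each of the $b^4$ diagonal blocks of $VV^\top$ has $b^4$ entries and Hilbert–Schmidt norm $\sqrt b$. Its absolute sum is therefore at most $b^{5/2}$.

In (a) and (b), $\tilde Z_U(\xi)(t)$ is normal with variance at most $2\mu D\le2/L^2$. By Bernstein's inequality, the supremum of its absolute value is at most twice the maximum on a grid of $O(n^3)$ points. The probability of truncation is thus at most
$$\delta_n=O(n^3e^{-L^2/16}),$$
which is smaller than every negative power of $n$. Truncation changes each second moment of the coefficients, and each cross moment with $\xi$, by $O(\sqrt{\delta_n})$. Lemma 5(i) now gives $|C_0|_{\mathcal L}\lesssim1$ in all cases.

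Only a leader followed by a follower contributes to $C_1$. Hence
$$C_1(t,t')=\frac1{4\sqrt\rho}\sum_{i\le\rho}e_i(t)\,\mathbb E[\xi_iZ_U(\xi)(t')].$$
It follows that $|C_1|_2^2=(1+o(1))\mu/16$ in (a) and (b), and $|C_1|_2^2=\mu/(8\pi)$ in (c). These are the required separations.

To verify (1), note that leaders are Gaussian. For followers, $\|\langle Z_U,v\rangle\|_{2\alpha}\lesssim\|\langle Z_U,v\rangle\|_2$. In (c), this variable has constant modulus. In (a) and (b), it is a centered normal variable multiplied by an indicator, and retains at least a fraction $1-\sqrt{3\delta_n}$ of the second moment. Lemma 5(ii) controls the remainder, which is uncorrelated with $Z_U$. Each label has probability $1/2$, so (1) follows. The pointwise moments are bounded as well. Thus Condition 1 holds, under both the null and the alternatives, with $M$ depending only on $\alpha$.

*Step 4: the likelihood ratio.* Given the labels and the $\xi_r$, the curves are independent, so the errors in Step 1 add up to $o(1)$. It is therefore enough to study the following experiment. The labels and observation points are revealed. A follower reveals the signs $Y_{rk}$. A leader reveals $\Phi\xi_r+g$, where $g$ is standard normal in $\mathbb R^m$ and $\Phi_{ki}=\rho^{-1/2}e_i(S_{rk})$.

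Condition on the labels. The likelihood ratio $\Lambda_U$ with respect to the null is a product over followers. Each factor is the average of
$$\prod_{k\le m}\{1+Y_{rk}Z_U(\xi)(S_{rk})\}$$
over $\xi$. If an observed leader precedes the follower, $\xi$ has its posterior law given that leader's data. Otherwise it has its prior law. Let $n_1$ and $n_2$ count these two kinds of follower. Under the null, the signs are fair and independent of everything else. Therefore
$$\mathbb E_0\Lambda_U\Lambda_{U'}=\gamma_1^{n_1}\gamma_2^{n_2},\qquad\gamma_j=\mathbb E\{1+\langle Z_U(\xi),Z_{U'}(\xi')\rangle\}^m .\tag{15}$$
Here $\xi,\xi'$ are conditionally independent posterior draws for $j=1$, and independent prior draws for $j=2$.

Let $U,U'$ be independent draws of the parameter, and let $\omega$ be the number of chosen rows they share. Comparison with sampling with replacement (Hoeffding, 1963, Thm. 4) gives
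$$\mathbb Ee^\omega\le(1+2D/n^3)^D\to1 .$$
It suffices to bound the average of (15) by $(1+o(1))\mathbb Ee^\omega$, uniformly in the labels. The chi-squared divergence of the mixture from the null then tends to zero.

In (c), the inner product in (15) has modulus at most $\omega/(2D^2)$. Thus (15) is at most $\exp\{nm\omega/(2D^2)\}\le e^\omega$, as required.

In (a) and (b), put $T=U^\top U'$. Then $|T|_{op}\le1$ and $|T|_2=|V^\top V'|_2$. Given $\Phi$, the two posterior draws are jointly normal, with standard marginals and cross-covariance
$$\Pi=\Phi^\top(\Phi\Phi^\top+\mathrm{Id})^{-1}\Phi .$$
Since $\Pi\preceq\Phi^\top\Phi$ and $\Pi$ has rank at most $m$,
$$0\preceq\Pi\preceq\mathrm{Id},\qquad\operatorname{tr}\Pi\le m,\qquad\bar\Pi:=\mathbb E\Pi\preceq(m/\rho)\mathrm{Id}.\tag{16}$$
In (b), $\gamma_2=1$ and $\gamma_1=1+\mu\operatorname{tr}(T\bar\Pi)+O(\sqrt{\delta_n})$.

In (a), $m^2\le\rho$ and $m^2\mu\le1/4$. The inner product in (15) is at least $-1$, and vanishes if either polynomial is truncated. Hence
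$$\gamma_j\le\mathbb E\exp(m\mu\,\xi^\top T\xi')+2\delta_n .$$
Given $\Phi$, write the exponent as $\sum_i\lambda_ig_i^2$ with independent standard normal $g_i$. The covariance of $(\xi,\xi')$ is at most $2\,\mathrm{Id}$, so $|\lambda_i|\le m\mu\le1/4$ and $\sum_i\lambda_i^2\le2m^2\mu^2|T|_2^2$. The conditional expectation is therefore at most
$$\exp\Big(\sum_i\lambda_i+2\sum_i\lambda_i^2\Big)\le\exp\big(x+4m^2\mu^2|T|_2^2\big),$$
where $x=m\mu\operatorname{tr}(T\Pi)$ for $j=1$, and $x=0$ for $j=2$. By (16), $|x|\le1/4$ and
$$\mathbb Ex^2\le m^2\mu^2\,\mathbb E[\operatorname{tr}\Pi\cdot\operatorname{tr}(T\Pi T^\top)]\le m^2\mu^2(m^2/\rho)|T|_2^2\le m^2\mu^2|T|_2^2 .$$
Use $\mathbb Ee^x\le\exp(\mathbb Ex+\mathbb Ex^2)$. In both (a) and (b), (15) is then at most
$$(1+o(1))\exp\big\{n_1m\mu\operatorname{tr}(T\bar\Pi)+5\nu\mu^2|T|_2^2\,1\{m\ge2\}\big\}.\tag{17}$$

*Step 5: averaging over the parameter.* A Haar distributed $k\times k$ orthogonal matrix satisfies
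$$\mathbb E\exp\langle O,H\rangle\le\exp\{3|H|_2^2/(2k)\}.\tag{18}$$
This is a standard Gaussian comparison (cf. Marcus and Pisier, 1981), with the following short proof. A standard normal matrix has polar decomposition $G=O(G^\top G)^{1/2}$ with independent factors, and $\mathbb E[G|O]=c_kO$. Here $c_k$ is the mean of a randomly chosen singular value. Its second and fourth moments are $k$ and $k(2k+1)$, so Hölder's inequality gives $c_k^2\ge k/3$. Jensen's inequality gives (18).

Now $\operatorname{tr}(T\bar\Pi)=\langle O,V^\top U'\bar\Pi\rangle$, while $|T|_2$ does not depend on $O$. By (16) and (18), the average of (17) is at most
$$(1+o(1))\,\mathbb E\exp(\chi|V^\top V'|_2^2),\qquad\chi=\tfrac32\nu^2\mu^2\rho^{-3}+5\nu\mu^2\,1\{m\ge2\}.$$
In (b), $\chi\le1$ and $|V^\top V'|_2^2=\omega$, which finishes this case.

In (a), $\chi\le7b^2/169$. Fix $V$ and the chosen rows of $V'$. Remove the conditioning on the row norms of $V'$, at the cost of a factor $1+o(1)$. Its blocks $V_j'$ are then independent. Let $A_j$ consist of the rows of $V$ occupied by $V'_j$. Then
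$$|V^\top V'|_2^2=\sum_j|A_j^\top V_j'|_2^2,\qquad|A_j|_{op}\le1,\qquad\sum_j|A_j|_2^2\le4\omega/b .$$
Let $G$ be an independent $\rho\times b$ standard normal matrix. Regard $V_j'$ as the first $b$ columns of a Haar matrix, and apply (18) with $k=b^2$:
$$\mathbb Ee^{\chi|A_j^\top V_j'|_2^2}=\mathbb Ee^{\sqrt{2\chi}\langle A_jG,V_j'\rangle}\le\mathbb Ee^{3\chi|A_jG|_2^2/b^2}=\det\Big(\mathrm{Id}-\frac{6\chi}{b^2}A_j^\top A_j\Big)^{-b/2}.$$
Since $6\chi/b^2\le1/2$, the last expression is at most $\exp(6\chi|A_j|_2^2/b)$. The product over $j$ is at most $\exp(24\chi\omega/b^2)\le e^\omega$. This completes the proof of Theorem 1. ∎

### 4.4. Proof of Corollary 1

Apply Lemma 4 to flat vectors of sizes one and two. By polarization, this estimates all entries of $F$ with maximal error $O(\sqrt{L/n})$ on $\Omega$. Let $\tilde F$ be a matrix with $|\tilde F|_1\le a$ that is closest to these estimates in the entrywise maximum norm. Then, on $\Omega$,
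$$|\tilde F-F|_2^2\le2a\max_{i,j}|\tilde F_{ij}-F_{ij}|\lesssim\sqrt{L/n}.$$
The assertion about tests follows from Theorem 1. ∎
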